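# When the batch size shrinks: the last iterate of SGD with loss-adaptive batch sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

A batch size inversely proportional to the training loss lets mini-batch SGD match gradient descent on smooth convex functions, provided the iterates are averaged. The rule is also a positive feedback loop: a higher loss gives a smaller batch, which gives more noise. This work determines how far that loop can run away. The worst-case loss of the $T$-th model is of order $T^{-(2-2\theta)/(2-\theta)}$, where $\theta\in(0,1)$ is the gain of the loop, and we find its exact value for every $T$ when rounding is negligible. We then give a rule that *enlarges* the batch when the loss rebounds. With four moments of gradient noise, it has expected loss $O(1/T)$ at every $T$ and reaches loss $\varepsilon$ with $O(1/\varepsilon^2)$ gradient computations. No predetermined batch size schedule does both, and with only two moments no loss-based rule does.

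## 1 Introduction

Mini-batch SGD minimizes $F(w)=\frac1n\sum_{i=1}^n f_i(w)$ with the update

$$w_{k+1}=w_k-\frac{\gamma}{B_k}\sum_{j=1}^{B_k}\nabla f_{i_j}(w_k), \tag{1}$$

where the indices are independent and uniform. Call $\delta_k=F(w_k)-F^\star$ the *loss* of model $w_k$. Sievert and Shah (2019) propose the batch size

$$B_k=\lceil c/\delta_k\rceil, \tag{2}$$

which we call the *loss rule*. For smooth convex $F$, they prove that the average of the first $T$ models has expected loss $O(1/T)$, and they count $O(1/\varepsilon^2)$ gradient computations to reach loss $\varepsilon$. Their Theorem 2 and Table 1 state the same rate for $w_T$ itself, but the proof covers only the average.

### 1.1 Contributions

The loss rule is meant to grow the batch, but it also shrinks the batch whenever the loss rises. Can a small rise feed on itself, so that the batch size collapses and a good model is lost?

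The answer depends on the *gain* $\theta=\gamma\sigma^2/(2c)$, where $\sigma^2$ bounds the variance of one gradient. This work:

- **Finds the exact worst case.** The last iterate is slower than the average by a factor of order $T^{\theta/(2-\theta)}$. The $O(1/T)$ statement for $w_T$ is therefore false, however large the constant $c$ is.
- **Shows that the obvious repairs fail.** A rolling average of the loss leaves a polynomial gap. So does every non-increasing function of the loss that keeps SGD's gradient count.
- **Gives a repair that works.** Reversing the feedback during rebounds gives every iterate the rate of gradient descent, with the gradient count of SGD. The rule needs no horizon and loses no logarithm.
- **Shows what the repair needs.** Without feedback, or with only a variance bound, a logarithmic factor is unavoidable.

Section 3 sets up notation, Section 4 states the results, and Section 5 discusses practical variants and limitations. Proofs are in the appendices.

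## 2 Related work

**Adaptive batch sizes.** Byrd et al. (2012) and De et al. (2016) keep the gradient error below the gradient norm, which makes the expected loss decrease at every update. The loss rule allows much more noise and has no such monotonicity. Its variance bound is a case of the condition of Khaled and Richtárik (2023).

**Last iterates with prescribed noise.** Drori and Teboulle (2014) found the exact worst case of gradient descent. Liu and Zhou (2024) bounded the last iterate of SGD under bounded variance. The closest works are Grimmer and Shen (2026), who find the exact worst case under a constant variance bound, and Condat and Richtárik (2026), who allow a prescribed sequence of variances. In these results, noise injected $j$ updates before the end has weight about $1/j$, and the last iterate loses a logarithm. Substituting (2) into their bounds gives a recursion with the non-summable kernel $\theta/j$, which yields no decay.

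**Last iterates with loss-dependent noise.** When every $f_i$ is convex and $\beta$-smooth, Attia et al. (2025) and Garrigos et al. (2025) proved upper bounds that lose a power of $T$. Schliserman and Koren (2026) showed that this power can be removed for a fixed batch size. Under the assumptions used for the loss rule, we show that a power is really lost and identify it.

**Removing the logarithm.** For Lipschitz convex functions, step sizes that depend on the horizon remove it (Jain et al., 2019). Horizon-free schedules cannot attain the optimal rate (Kornowski and Shamir, 2026). Our rule uses the loss in place of the horizon.

**Borrowed tools.** The moving comparator in Lemma 4 follows Zamani and Glineur (2023). The hard problem builds on Grimmer and Shen's use of one Huber function per update, and gives each example its own coordinates, in the spirit of Amir et al. (2021). Appendix B compares SGD with its own earlier iterates, as in Shamir and Zhang (2013). Its nested stopping times are modeled on John and Nirenberg (1961).

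## 3 Preliminaries

Fix $\beta,\sigma,R>0$ and a step size $0<\gamma\le1/\beta$, and put $h=\gamma\beta$. Asymptotic notation treats these quantities and $c$ as constants.

**Definition 1.** The class $\mathcal P_q$ contains the finite sums of differentiable functions, in any dimension, for which $F$ is convex and $\beta$-smooth, $\|w_0-w^\star\|\le R$ for a minimizer $w^\star$, and

$$\Big(\frac1n\sum_i\|\nabla f_i(w)-\nabla F(w)\|^q\Big)^{1/q}\le\sigma\quad\text{for all }w.$$

For $q=\infty$ the left side is a maximum. Thus $\mathcal P_\infty\subset\mathcal P_4\subset\mathcal P_2$.

**Definition 2.** A *rule* chooses $B_k$ as a function of $\delta_0,\dots,\delta_k$. It is *predetermined* if $B_k$ depends only on $k$. Its *gradient count* $N_\varepsilon$ is the sum of the batch sizes used before the loss is first at most $\varepsilon$.

Loss evaluations are not counted, as in Sievert and Shah's analysis. If a rule would divide by a zero loss, the model stays where it is.

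Write (1) as $w_{k+1}=w_k-\gamma(\nabla F(w_k)+\xi_k)$. Given the past, $\xi_k$ has mean zero and $\mathbb E\|\xi_k\|^2\le\sigma^2/B_k$. On $\mathcal P_4$, expanding the fourth power also gives $\mathbb E\|\xi_k\|^4\le3\sigma^4/B_k^2$.

**Definition 3.** Given $\theta_0,\dots,\theta_{T-1}\in[0,1]$, set $u_T=W_T=1$ and define backwards

$$W_k=W_{k+1}\Big(1+\frac{h\theta_k}{u_{k+1}}\Big),\qquad W_k(u_k-1)=W_{k+1}(u_{k+1}-1+2h). \tag{3}$$

Put $K_k=\beta W_k/(2u_k)$. Define weights $a_T=1$ and $a_k=W_k-W_{k+1}=2\gamma\theta_kK_{k+1}$ for $k<T$. When every $\theta_k$ equals $\theta$, write $Q_T(\theta)=K_0$.

## 4 Convergence

Table 1 collects the results.

| Batch size rule | Worst-case $\mathbb E\delta_T$ | Worst-case $\mathbb EN_\varepsilon$ |
|---|---|---|
| Loss rule, $0<\theta<1$ | $\Theta\big(T^{-(2-2\theta)/(2-\theta)}\big)$ | $O(\varepsilon^{-2})$ |
| Non-increasing function of $\delta_k$ | $\Omega(T^{-1+\alpha})$ for some $\alpha>0$ | assumed $O(\varepsilon^{-2})$ |
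| Predetermined | assumed $O(1/T)$ | $\Omega(\varepsilon^{-2}\log(1/\varepsilon))$ |
| **Algorithm 1** | $O(1/T)$ | $O(\varepsilon^{-2})$ |

*Table 1: Last-iterate loss and gradient count on $\mathcal P_4$. The lower bounds already hold on $\mathcal P_\infty$.*

### 4.1 Model updates

Let's begin with the loss rule. Gradient descent has worst-case loss $\beta R^2/(4hT+2)$ (Drori and Teboulle, 2014), which equals $R^2Q_T(0)$. The same expression governs positive gains.

**Theorem 1.** *If $\theta=\gamma\sigma^2/(2c)\le1$, the loss rule satisfies $\mathbb E\delta_T\le R^2Q_T(\theta)$ on $\mathcal P_2$ for every $T$.*

**Theorem 2.** *Let $0<\theta'<\theta<1$. Consider any rule with $B_k\le\lceil c/\delta_k\rceil$ whenever $\delta_k\le(\theta-\theta')c$. For every $T\ge1$,*

$$\sup_{\mathcal P_\infty}\mathbb E\delta_T\ \ge\ \min\Big\{R^2Q_T(\theta'),\ \tfrac12(1-\theta)(\theta-\theta')c\Big\}.$$

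*This remains true when every $f_i$ is convex, Lipschitz, nonnegative and zero at $w^\star$.*

The parameter $\theta'$ accounts for the rounding in (2).

**Corollary 3.** *For $0<\theta<1$ and $q\in\{2,4,\infty\}$, the loss rule satisfies*

$$\sup_{\mathcal P_q}\mathbb E\delta_T=\Theta\Big(T^{-\frac{2-2\theta}{2-\theta}}\Big).$$

*For each fixed $T$, the ratio of this supremum to $R^2Q_T(\theta)$ tends to $1$ as $R\to0$.*

Sievert and Shah's proof uses the step size $\gamma=(\beta+\sigma^2/c)^{-1}$, with a second-moment bound in place of $\sigma^2$. For this step size the exponent is

$$\frac{4\beta c+2\sigma^2}{4\beta c+3\sigma^2}\in\Big(\frac23,\,1\Big).$$

For example, $c=\sigma^2/\beta$ gives $T^{-6/7}$. Every gradient in our hard problems has norm at most $\sigma+o(1)$, so these problems satisfy their assumptions too.

The hard problems show an actual collapse. The loss starts at $O(1/T)$ and, with probability close to one, ends higher by a factor of order $T^{\theta/(2-\theta)}$. The batch size falls by the same factor.

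**Key Lemma.** Both theorems come from bounding a weighted sum of all the losses. The weights are chosen so that the feedback terms cancel.

**Lemma 4.** *For the weights of Definition 3 and any conditionally unbiased gradient estimates,*

$$\sum_{k=0}^Ta_k\,\mathbb E\delta_k\ \le\ K_0R^2+\gamma^2\sum_{k=0}^{T-1}K_{k+1}\,\mathbb E\|\xi_k\|^2 .$$

Under the loss rule, $\gamma^2K_{k+1}\mathbb E\|\xi_k\|^2\le2\gamma\theta K_{k+1}\mathbb E\delta_k=a_k\mathbb E\delta_k$. Everything cancels except $\mathbb E\delta_T\le K_0R^2$, which proves Theorem 1. Appendix A proves the lemma and shows that it is tight for every rule.

**Reversing the feedback.** The collapse occurs because a rising loss is met with more noise. Algorithm 1 meets it with less. It keeps a stack of past losses whose bottom entry is within a factor of two of the best loss so far. Each further entry records a rebound and doubles the batch size, up to rounding.

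> **Algorithm 1** (constant $c$, offset $\zeta\ge0$).
> Keep a stack $r_0<r_1<\dots<r_J$, initially empty, and write $\Delta_j=2^{-j-1}r_0$. For $k=0,1,2,\dots$:
>
> 1. Set $\ell_k=\delta_k+\zeta$.
> 2. Delete every entry $r_j$ with $\ell_k<r_j-\Delta_j$.
> 3. If the stack is empty, or its top entry satisfies $\ell_k>r_J+4\Delta_J$, push $\ell_k$.
> 4. Update the model with $B_k=\lceil c/\Delta_J\rceil$, where $J$ is the current top index.

**Theorem 5.** *Let $\gamma\le1/(2\beta)$ and $c\ge6\gamma\sigma^2$. On $\mathcal P_4$, Algorithm 1 satisfies*

$$\mathbb E\delta_T\le\frac{8R^2}{\gamma(T+1)}+15\zeta\qquad\text{for every }T.$$

The proof is in Appendix B. The algorithm uses neither $T$ nor $R$, and the domain is unbounded. The main case is $\zeta=0$. A positive offset amounts to underestimating $F^\star$ by $\zeta$.

### 4.2 Number of gradient computations

The stack has no height limit, so Algorithm 1 could in principle be expensive. However, each level costs twice as much as the one below and is occupied at most a third as often in expectation.

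**Theorem 6.** *Under the assumptions of Theorem 5,*

$$\mathbb EN_\varepsilon\le\frac{2R^2}{\gamma\varepsilon}\Big(1+\frac{6c}{\varepsilon}\Big)\ \text{ if }\zeta=0,\qquad\quad \mathbb E\sum_{k=0}^{T}B_k\le(T+1)\Big(1+\frac{6c}{\zeta}\Big)\ \text{ if }\zeta>0.$$

With $\gamma=1/(2\beta)$ and $c=6\gamma\sigma^2$, the first bound is $4\beta R^2/\varepsilon+72\sigma^2R^2/\varepsilon^2$. Up to constants, this is the gradient count of tuned, averaged SGD.

Simpler rules and weaker assumptions do not suffice.

**Corollary 7.** *Let $B_k=b(\delta_k)$ with $b$ non-increasing. If $\sup_{\mathcal P_\infty}\mathbb EN_\varepsilon=O(\varepsilon^{-2})$, then $\sup_{\mathcal P_\infty}\mathbb E\delta_T=\Omega(T^{-1+\alpha})$ for some $\alpha>0$.*

**Theorem 8.** *Suppose that $\mathbb E\delta_T\le A/T$ holds for all $T\ge1$, either*

1. *on $\mathcal P_\infty$, for a predetermined rule, or*
2. *on $\mathcal P_2$, for an arbitrary rule.*

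*Then $\sup_{\mathcal P_\infty}\mathbb EN_\varepsilon=\Omega(\varepsilon^{-2}\log(1/\varepsilon))$.*

These three results are proved in Appendix C.

## 5 Practical considerations

Sievert and Shah's practical method, RadaDamp, smooths the loss with a rolling average. With exact losses, and without its gradient-norm term and batch size cap, the rule is

$$\hat d_0=\delta_0,\qquad \hat d_k=\rho\hat d_{k-1}+(1-\rho)\delta_k,\qquad B_{k+1}=\lceil c/\hat d_k\rceil. \tag{4}$$

The collapse develops over all time scales up to $T$, so a fixed memory cannot stop it.

**Corollary 9.** *For fixed $\rho,\theta\in(0,1)$ and any $B_0$, rule (4) has $\sup_{\mathcal P_\infty}\mathbb E\delta_T=\Omega\big(T^{-(2-2\theta)/(2-\theta)}\big)$.*

All our results are worst-case statements about the current model, and we report no experiments. They do not affect the guarantee for the average, and a user who knows every loss can also save the best model. The hard problems grow in dimension with $T$. Their average $F$ is $\beta$-smooth, but the individual $f_i$ have much larger smoothness constants.

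## 6 Conclusion & Future work

Setting the batch size inversely to the loss can make the last iterate polynomially slower than the average, by a factor of order $T^{\theta/(2-\theta)}$ in the worst case. The same information, used with the opposite sign during rebounds, removes that factor. It also removes the logarithm that every predetermined schedule pays.

We do not know the exponent of the loss rule when every $f_i$ is convex and $\beta$-smooth. It is also open whether Algorithm 1 can use sampled losses at the same cost.

## Appendix A: Convergence of the loss rule

We use the following inequality for convex $\beta$-smooth functions (Nesterov, 2004, Theorem 2.1.5):

$$F(x)\ge F(y)+\langle\nabla F(y),x-y\rangle+\frac1{2\beta}\|\nabla F(x)-\nabla F(y)\|^2. \tag{5}$$

### A.1 The weights

Solving (3) for $u_k$ gives

$$u_k-u_{k+1}=h\,\frac{(2-\theta_k)u_{k+1}+\theta_k}{u_{k+1}+h\theta_k}\ \ge\ \frac{2h}{1+\theta_k}\ \ge\ h. \tag{6}$$

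For the first inequality, replace $h$ by $1$ in the denominator. It then reduces to $(u_{k+1}-1)\theta_k(1-\theta_k)\ge0$.

By (6), $K_k/K_{k+1}=(u_{k+1}+h\theta_k)/u_k\le1$, so $K_k$ is non-decreasing in $k$. Backward induction in (3) also gives

$$\sum_{k=s}^Ta_k=W_s,\qquad 2h\sum_{k=s}^T(k-s)a_k=W_s(u_s-1). \tag{7}$$

Now suppose that $\sum_k|\theta_k-\vartheta|\le C_0$ for some $\vartheta\in[0,1]$. By (6), $u_k\ge1+h(T-k)$ and $u_k-u_{k+1}=h(2-\theta_k)+O(1/u_{k+1})$. Hence

$$u_k=h(2-\vartheta)(T-k)+O(\log(T-k+2)),$$

$$\log W_0=\sum_{k<T}\log\Big(1+\frac{h\theta_k}{u_{k+1}}\Big)=\frac{\vartheta}{2-\vartheta}\log T+O(1).$$

It follows that

$$K_0=\Theta\Big(T^{-\frac{2-2\vartheta}{2-\vartheta}}\Big), \tag{8}$$

with constants that depend only on $\beta$, $h$ and $C_0$.

### A.2 Proof of Lemma 4

Rescale so that $\beta=1$, $\gamma=h$ and $F^\star=0$. Define the convex function

$$\phi(z)=\sup_y\Big[F(y)+\langle\nabla F(y),z-y\rangle+\tfrac12\|\nabla F(y)\|^2\Big].$$

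For any $w$ and $z$, with $g=\nabla F(w)$,

$$F(w)\le\phi(z)+\langle g,w-z\rangle-\tfrac12\|g\|^2,\qquad \phi(w-g)\le F(w)-\tfrac12\|g\|^2. \tag{9}$$

The first inequality follows from the definition and the second from (5). In particular $\phi(w^\star)\le0$.

Let $z_0=w^\star$ and

$$z_{k+1}=(1-p_k)z_k+p_k\big(w_k-\nabla F(w_k)\big),\qquad p_k=\frac{u_k-u_{k+1}-h}{u_k-1}.$$

By (6), $p_k\in[0,1]$, so every $\phi(z_k)$ is finite. Put $\Psi_k=W_k\phi(z_k)+K_k\|w_k-z_k\|^2$. Then $\Psi_0\le K_0R^2$, and (9) gives $\delta_T\le\Psi_T$. It therefore suffices to prove, conditionally on the past,

$$a_k\delta_k+\mathbb E\Psi_{k+1}\le\Psi_k+h^2K_{k+1}\mathbb E\|\xi_k\|^2. \tag{10}$$

Abbreviate $U=u_k$, $u=u_{k+1}$, $W=W_{k+1}$, $a=a_k$, $p=p_k$, $g=\nabla F(w_k)$ and $e=w_k-z_k$. By (9) and convexity of $\phi$,

$$\delta_k\le\phi(z_k)+\langle g,e\rangle-\tfrac12\|g\|^2,\qquad \phi(z_{k+1})\le\phi(z_k)+p\big(\langle g,e\rangle-\|g\|^2\big).$$

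Also $w_{k+1}-z_{k+1}=(1-p)e+(p-h)g-h\xi_k$. So (10) follows if

$$\frac{W+a}{2U}\|e\|^2-(a+pW)\langle g,e\rangle+\Big(\frac a2+pW\Big)\|g\|^2-\frac W{2u}\|(1-p)e+(p-h)g\|^2\ge0.$$

Substitute $e=Ug+v$, so that $(1-p)e+(p-h)g=ug+(1-p)v$. There are three coefficients to check.

- The coefficient of $\langle g,v\rangle$ is $(W+a)-(a+pW)-(1-p)W=0$.
- The coefficient of $\|g\|^2$ is $\frac12\big[W(u-U+2h)-a(U-1)\big]$, which is zero by (3).
- The coefficient of $\|v\|^2$ is $\frac{W+a}{2U}-\frac{W(1-p)^2}{2u}$.

By (3) and $1-p=(u+h-1)/(U-1)$, the last coefficient is nonnegative exactly when

$$u(u-1+2h)\,\frac{U-1}{U}\ge(u+h-1)^2.$$

Since $U\ge u+h$, we have $(U-1)/U\ge(u+h-1)/(u+h)$. Finally,

$$u(u-1+2h)-(u+h)(u+h-1)=h-h^2\ge0.\qquad∎$$

### A.3 The hard problem

**Lemma 10.** *Fix a rule, $\eta>0$, and $\theta_0,\dots,\theta_{T-1}\in[0,\bar\theta]$ with $\bar\theta\le1$. There is a problem in $\mathcal P_\infty$ with parameters $(\beta+\eta,\sigma+\eta,R)$ on which, with probability at least $1-\eta$,*

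$$\sum_{k=0}^Ta_k\delta_k\ge K_0R^2+\sum_{k<T}K_{k+1}\frac{\gamma^2\sigma^2}{B_k}-\eta,\qquad \delta_T\ge\frac{1-\bar\theta}{2}\max_{k<T}\delta_k-\eta. \tag{11}$$

*Every $f_i$ is convex, Lipschitz, nonnegative and zero at the origin.*

*Proof.* Rescale so that $\beta=1$ and $\gamma=h$. Let $H_m(x)$ equal $x^2/2$ for $0\le x\le m$ and $mx-m^2/2$ for $x\ge m$. The variable is $w=(t,y_1,\dots,y_T)$ with $t\in\mathbb R$ and $y_s\in\mathbb R^n$. Start from $w_0=(R,0,\dots,0)$, and put

$$\Phi(w)=H_{m_0}(|t|)+\sum_{s=1}^TH_{m_s}(\|y_s\|),\qquad m_0=R/u_0.$$

The other slopes are chosen below. We call $t$ block $0$ and $y_s$ block $s$.

*One block.* Suppose block $s$ has norm $\lambda$ at time $s$, has slope $m_s=\lambda/u_s$, and then follows gradient descent on $\Phi$. Since $u_s\ge1+h(T-s)$, it stays in the linear part of $H_{m_s}$. Its value at time $k\ge s$ is $m_s^2\big(u_s-h(k-s)-\frac12\big)$. By (7), its contribution to $\sum_ka_k\Phi(w_k)$ is

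$$m_s^2W_su_s/2=K_s\lambda^2. \tag{12}$$

By (6), $h(T-s)\le\frac{1+\bar\theta}{2}(u_s-1)$. So its value at time $T$ is at least $\frac{1-\bar\theta}2$ times any earlier value.

*Sending the noise to a new block.* The coordinate $t$ serves as a clock. Under gradient descent on $\Phi$, it visits the distinct positive points $\bar t_k=R-hkm_0$. For $v\in\mathbb R^T$, define

$$\psi_0(t,v)=\max\Big\{0,\ \max_{1\le s\le T}\big(2\bar t_{s-1}t-\bar t_{s-1}^{\,2}+v_s\big)\Big\}.$$

At the origin, the zero piece is the strict maximum. When $t=\bar t_{s-1}$, $v\le0$ and $v_s=0$, piece $s$ is the maximum by a fixed positive margin.

Convolve $\psi_0$ with a smooth, even probability density of small support, and call the result $\psi$. It is convex, Lipschitz and nonnegative, it has a bounded Hessian, and $\|\nabla_v\psi\|\le1$. It agrees with $\psi_0$ within a fixed distance of all the points just listed. For small $\mu>0$, set

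$$f_i(w)=\Phi(w)+\mu\,\psi\Big(t,\frac\sigma\mu(y_{1,i},\dots,y_{T,i})\Big).$$

Then $F$ is smooth with constant $1+O(\mu+1/(n\mu))$, and $\|\nabla f_i-\nabla F\|\le\sigma+O(\mu+n^{-1/2})$. The hidden constants do not depend on $\mu$, $n$ or $m_1,\dots,m_T$.

*The trajectory.* Suppose that no batch contains an index twice. By induction, the following hold at each time $k<T$:

- The coordinate $t$ is deterministic and within $O(\mu)$ of $\bar t_k$.
- The blocks $y_1,\dots,y_k$ have nonpositive entries, and the later blocks are zero.

Indeed, these properties make piece $k+1$ active in every $f_i$. Thus $\nabla f_i-\nabla\Phi$ has entry $2\mu\bar t_k$ at $t$, entry $\sigma$ at $y_{k+1,i}$, and zeros elsewhere. The clock error grows by $O(\mu)$, because a gradient step on $\Phi$ is nonexpansive. Old blocks shrink radially. Block $k+1$ receives nonpositive entries and has norm $\gamma\sigma/\sqrt{B_k}$.

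On this event, $\delta_k$ equals $\Phi(w_k)$ plus a nonnegative $O(\mu)$ term. For $k<T$, it depends only on $\mu$, $m_0,\dots,m_k$ and $B_0,\dots,B_{k-1}$, and not on $n$. We can therefore define the slopes in order: the losses up to time $k$ determine $B_k$, and we set

$$m_{k+1}=\frac{\gamma\sigma}{\sqrt{B_k}\,u_{k+1}}.$$

Summing the one-block estimates gives (11) with errors $O(\mu)$. Choose $\mu$ small. Then choose $n$ large enough that the smoothness and noise bounds hold and the probability of a repeated index, at most $\sum_kB_k^2/n$, is below $\eta$. ∎

### A.4 Proofs of Theorem 2 and Corollaries 3 and 9

*Theorem 2.* Apply Lemma 10 with parameters $(\beta-\eta,\sigma-\eta,R)$ and $\theta_k=\theta'$, and work on the event where (11) holds.

If some $k<T$ has $\delta_k>(\theta-\theta')c$, the second inequality in (11) gives $\delta_T\ge\frac12(1-\theta)(\theta-\theta')c-\eta$.

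Otherwise $1/B_k\ge\delta_k/(c+\delta_k)$ for all $k<T$, so

$$\frac{\gamma^2\sigma^2}{B_k}\ge\frac{2\gamma\theta}{1+\theta-\theta'}\,\delta_k.$$

Since $\theta/(1+\theta-\theta')>\theta'$, for small $\eta$ we get

$$\gamma^2(\sigma-\eta)^2/B_k\ge2\gamma\theta'\delta_k. \tag{13}$$

The noise terms in (11) then dominate $\sum_{k<T}a_k\delta_k$, which leaves $\delta_T\ge K_0R^2-\eta$. Let $\eta\to0$ and use the continuity of $K_0$ in $\beta$. ∎

*Corollary 3.* The upper bound follows from Theorem 1 and (8). For the lower bound, take $\theta'=\theta-1/\log T$. By (8), $Q_T(\theta')$ has the same order as $Q_T(\theta)$, while the second term in Theorem 2 has the larger order $1/\log T$. For fixed $T$, let $R\to0$ and then $\theta'\to\theta$. ∎

In these problems, $\sup_w\|\nabla\Phi(w)\|^2\le2\beta\Phi(w_T)$ on the event of no repeats, because every block ends in the linear part of its Huber function. By Theorem 1 this tends to zero, which gives the bound $\|\nabla f_i\|\le\sigma+o(1)$ stated in Section 4.1.

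*Corollary 9.* Repeat the proof of Theorem 2 with $\theta_i=\theta'(1-\rho^{T-1-i})$. In the second case, every $\hat d_k$ with $k<T$ is at most $(\theta-\theta')c$. So (13) holds with $B_{k+1}$ and $\hat d_k$ in place of $B_k$ and $\delta_k$.

We have $\hat d_k\ge(1-\rho)\sum_{i\le k}\rho^{k-i}\delta_i$, and $K_k$ is non-decreasing. The noise terms in (11) are therefore at least

$$2\gamma\theta'\sum_{k=0}^{T-2}K_{k+2}\,\hat d_k\ \ge\ \sum_{i<T}2\gamma\theta_iK_{i+1}\delta_i=\sum_{i<T}a_i\delta_i.$$

Again $\delta_T\ge K_0R^2-\eta$. Take $\theta'=\theta-1/\log T$ and apply (8) with $C_0=1/(1-\rho)$. ∎

## Appendix B: Convergence of Algorithm 1

Here $h\le\frac12$ and $\theta\le\frac1{12}$. Let $J_k$ be the top index used for update $k$, and let $\Delta(k)$ be the value of $\Delta_{J_k}$ at that time. Then

$$\gamma^2\sigma^2/B_k\le\gamma\Delta(k)/6. \tag{14}$$

If $\ell_k=0$, take $\xi_k=0$ and $\Delta(k)=0$ from then on.

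### B.1 Basic estimates

The thresholds $r_j-\Delta_j$ increase with $j$, so step 2 deletes a top segment of the stack. After step 3,

$$r_j-\Delta_j\le\ell_k\le r_{J_k}+4\Delta_{J_k}\quad(j\le J_k),\qquad r_{j+1}>r_j+4\Delta_j\quad(j<J_k). \tag{15}$$

The entry $r_0$ never increases. Hence, at time $s$, we have $\Delta(s)\le\Delta_0\le\min_{k\le s}\ell_k$.

By (5), $\langle\nabla F(w_k),w_k-w^\star\rangle\ge\delta_k+\|\nabla F(w_k)\|^2/(2\beta)$. With (14), this gives

$$\mathbb E\|w_{k+1}-w^\star\|^2\le\mathbb E\|w_k-w^\star\|^2-2\gamma(\mathbb E\ell_k-\zeta)+\frac\gamma6\,\mathbb E\ell_k.$$

Summing over $k\le s$,

$$\mathbb E\min_{k\le s}\ell_k\le\frac1{s+1}\sum_{k\le s}\mathbb E\ell_k\le G_s:=\frac{12}{11}\Big(\frac{R^2}{2\gamma(s+1)}+\zeta\Big). \tag{16}$$

We also need a pathwise comparison with an earlier model. Fix $s$, and for $k\ge s$ put

$$D_k=\|w_k-w_s\|^2,\qquad Z_k=-2\gamma\langle\xi_k,w_k-w_s\rangle+2\gamma^2\|\xi_k\|^2.$$

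Then

$$D_{k+1}+2\gamma(\ell_{k+1}-\ell_s)\le D_k+Z_k,\qquad D_k+Z_k\ge0. \tag{17}$$

To prove this, let $d=w_{k+1}-w_k$. Smoothness and convexity give

$$\ell_{k+1}-\ell_s\le\langle\nabla F(w_k),w_{k+1}-w_s\rangle+\tfrac\beta2\|d\|^2.$$

Substituting $\gamma\nabla F(w_k)=-d-\gamma\xi_k$ bounds the left side of (17) by

$$D_k-2\gamma\langle\xi_k,w_k-w_s\rangle-2\gamma\langle\xi_k,d\rangle-(1-h)\|d\|^2.$$

The last two terms sum to at most $2\gamma^2\|\xi_k\|^2$. Finally, $D_k+Z_k=\|w_k-w_s-\gamma\xi_k\|^2+\gamma^2\|\xi_k\|^2\ge0$.

### B.2 A sudden rise rarely lasts

For $s<T$, define

$$O_s=\Big(\min_{s<k\le T}\ell_k-\ell_s-\Delta(s)\Big)_+\cdot\mathbf 1\{\Delta(k)\le\Delta(s)\text{ for all }s<k\le T\}.$$

**Lemma 11.** $\ \mathbb EO_s\le\mathbb E\Delta(s)\big/\big(3(T-s)^2\big)$.

*Proof.* Condition on the past up to time $s$. Fix $o>\Delta(s)$, and put $x=\gamma o$ and $\nu=\gamma\Delta(s)/6$, so that $6\nu\le x$. Let $A_k$ be the event that $\ell_i\ge\ell_s+o$ and $\Delta(i)\le\Delta(s)$ for all $s<i\le k$. Set

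$$Y_k=\mathbf 1_{A_k}\big(D_k+x(k-s)\big).$$

By (17), $0\le Y_{k+1}\le Y_k-x+Z_k$ on $A_{k+1}$. On $A_k$, (14) and the fourth-moment bound give the conditional estimates

$$\mathbb EZ_k\le2\nu,\qquad\mathbb EZ_k^2\le8\nu D_k+24\nu^2.$$

For $k>s$ we have $0\le D_k\le Y_k-x$ on $A_k$. Hence, given the past up to time $k$ and on $A_k$,

$$\mathbb EY_{k+1}^2\le(Y_k-x)^2+12\nu(Y_k-x)+24\nu^2\le(Y_k-x+6\nu)^2\le Y_k^2.$$

Off $A_k$, both $Y_k$ and $Y_{k+1}$ vanish. For the first update, $Y_{s+1}\le2\gamma^2\|\xi_s\|^2$. Therefore $\mathbb EY_T^2\le\mathbb EY_{s+1}^2\le12\nu^2$.

Since $Y_T\ge x(T-s)$ on $A_T$,

$$\Pr\big(O_s+\Delta(s)\ge o\big)=\Pr(A_T)\le\frac{\Delta(s)^2}{3o^2(T-s)^2}.$$

Integrate over $o>\Delta(s)$. ∎

### B.3 Proof of Theorem 5

Consider the stack at time $T$. For $j<J_T$, let $s_j$ be the last time before $T$ at which the top index was at most $j$. The entry $r_j$ was on top when it was pushed and has been present since. So $J_{s_j}=j$, and $r_0,\dots,r_j$ do not change during $[s_j,T]$. In particular, the times $s_j$ are distinct, and (15) gives $\ell_{s_j}\le r_j+4\Delta_j$.

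Throughout $(s_j,T]$ the stack has an entry of index $j+1$, and that entry can only be replaced by a smaller one. So $\ell_k\ge r_{j+1}-\Delta_j/2$ and $\Delta(k)\le\Delta(s_j)$ on this interval. By the definition of $O_{s_j}$,

$$r_{j+1}\le\ell_{s_j}+\tfrac32\Delta_j+O_{s_j}\le r_j+\tfrac{11}2\Delta_j+O_{s_j}.$$

Sum over $j$, and use (15), $r_0=2\Delta_0$ and $\sum_j\Delta_j\le2\Delta_0$. This gives

$$\ell_T\le13\Delta_0+\sum_{s<T}O_s.$$

By (16) and Lemma 11,

$$\mathbb E\ell_T\le13G_T+\sum_{s<T}\frac{G_s}{3(T-s)^2}\le14G_T.$$

The last step uses $\sum_{j\ge1}j^{-2}\le2$ and

$$\sum_{s<T}\frac{T+1}{(s+1)(T-s)^2}=\sum_{s<T}\Big[\frac1{(T-s)^2}+\frac1{(s+1)(T-s)}\Big]\le3.$$

Subtracting $\zeta$ proves the theorem. ∎

## Appendix C: Number of examples

### C.1 Proof of Theorem 6

Fix $T$ and $\lambda>0$. Let $n_j$ count the times $k\le T$ at which $J_k\ge j$ and $r_0\ge\lambda$. We claim that

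$$\mathbb En_{j+1}\le\tfrac13\,\mathbb En_j. \tag{18}$$

Condition on the past up to a time $s\le T$ at which an entry $r_j=\ell_s$ is pushed and $r_0\ge\lambda$. Let $A_k$ be the event that this entry is still present at time $k$. On $A_k$, the value $r_0$ is unchanged and $\Delta(k)\le\Delta_j$.

The right side of the first inequality in (17) is nonnegative, and $A_{k+1}\subset A_k$. Hence

$$\mathbb E\big[\mathbf 1_{A_{k+1}}\big(D_{k+1}+2\gamma(\ell_{k+1}-r_j)\big)\big]\le\mathbb E\big[\mathbf 1_{A_k}\big(D_k+\gamma\Delta_j/3\big)\big].$$

Sum over $s\le k<T$, and use $D_s=0$ and $\ell_s=r_j$. This gives

$$\mathbb E\sum_{k=s}^T\mathbf 1_{A_k}(\ell_k-r_j+\Delta_j)\le\tfrac76\,\Delta_j\,\mathbb E\sum_{k=s}^T\mathbf 1_{A_k}.$$

By (15), each term on the left is nonnegative, and it is at least $\frac92\Delta_j$ when $A_k$ holds and $J_k\ge j+1$. So the expected time spent above this entry is at most $\frac7{27}\le\frac13$ of its expected lifetime up to $T$. Summing over all entries of index $j$ proves (18).

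When $J_k=j$ and $r_0\ge\lambda$, the batch size is at most $1+2^{j+1}c/\lambda$. The expected number of gradients computed at the times counted by $n_0$ is therefore at most

$$\mathbb En_0\Big(1+\frac{2c}\lambda\sum_{j\ge0}(2/3)^j\Big)=\mathbb En_0\Big(1+\frac{6c}\lambda\Big).$$

If $\zeta>0$, take $\lambda=\zeta$, so that $n_0=T+1$.

If $\zeta=0$, take $\lambda=\varepsilon$. Since $r_0$ is a past loss, $r_0\ge\varepsilon$ at every update counted in $N_\varepsilon$. Each time counted by $n_0$ has $\delta_k\ge\varepsilon/2$, so (16) gives $\mathbb En_0\le2R^2/(\gamma\varepsilon)$. Let $T\to\infty$. ∎

### C.2 Proof of Corollary 7

Let $S_\varepsilon$ be the one-dimensional $\beta$-smooth Huber function with slope $4\varepsilon/R$, started at $R$ and run without noise. For small $\varepsilon$, its loss lies in $(\varepsilon,4\varepsilon]$ at all times $k\le R^2/(8\gamma\varepsilon)$. Thus

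$$N_\varepsilon\ge b(4\varepsilon)\,\frac{R^2}{8\gamma\varepsilon}.$$

The hypothesis now gives $b(\delta)\le c/\delta$ for some $c$ and all small $\delta$. Enlarge $c$ so that $\theta<1$. Theorem 2 with $\theta'=\theta-1/\log T$, together with (8), gives the claim with $\alpha=\theta/(2-\theta)$. ∎

### C.3 Proof of Theorem 8

Let $M=\lfloor R^2/(24\gamma\varepsilon)\rfloor$, and let $B_0,\dots,B_{3M-1}$ be the batch sizes that the rule uses on $S_\varepsilon$. We first show that, for some $c_1>0$ independent of $\varepsilon$,

$$\frac AT\ge c_1\sum_{k<T}\frac1{B_k(T-k)}\qquad(1\le T\le3M). \tag{19}$$

*Case 1.* The batch sizes are the same on every problem. Apply Lemma 10 with parameters $(\beta/2,\sigma/2,R)$ and all $\theta_k=0$. Only the weight $a_T$ is nonzero, and $K_{k+1}\ge\beta/(8(T-k))$. Letting $\eta\to0$ gives (19).

*Case 2.* Let $t_k$ be the iterates on $S_\varepsilon$. Choose smooth, compactly supported $\chi_s:\mathbb R\to[0,1]$ with disjoint supports and with $\chi_s=1$ near $t_{s-1}$. For $y\in\mathbb R^T$, set

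$$F(t,y)=S_\varepsilon(t)+\sum_{s=1}^T\frac{\lambda_s}2y_s^2,\qquad\lambda_s=\frac{\beta}{2(T-s+1)},$$

$$f_{1,2}=F\pm\frac{\sigma\sqrt n}2\,\mu\sum_{s=1}^T\chi_s(t)\sin(y_s/\mu),\qquad f_i=F\quad(i\ge3).$$

Start from $(R,0)$. For small $\mu$, this problem lies in $\mathcal P_2$ for every $n\ge2$. The coordinate $t$ follows $t_k$ exactly, and $y_s$ receives noise only at update $s-1$. Until example 1 or 2 is drawn, the rule sees the same losses as on $S_\varepsilon$.

Consider the event that batch $s-1$ is the first to contain one of these two examples, and contains exactly one such draw. As $n\to\infty$, its probability is $(2+o(1))B_{s-1}/n$. On this event, $y_s^2=\gamma^2\sigma^2n/(4B_{s-1}^2)$ at time $s$. Since $(1-\gamma\lambda_s)^{T-s}\ge\frac12$, this coordinate contributes at least $\lambda_s/8$ times that amount to $\delta_T$. Summing over $s$ and letting $n\to\infty$ gives (19).

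*Conclusion.* Sum (19) over $M<T\le3M$ to get

$$2A\ge c_1\log M\sum_{M\le k<2M}\frac1{B_k}.$$

By the Cauchy–Schwarz inequality, on $S_\varepsilon$ we have

$$N_\varepsilon\ge\sum_{M\le k<2M}B_k\ge\frac{c_1M^2\log M}{2A}=\Omega\big(\varepsilon^{-2}\log(1/\varepsilon)\big).\qquad∎$$
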